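\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Uad}{\mathbf{U}_{ad}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{A Bang-Bang Principle for Optimal Control of Maxwell's System with Gauss's Law: Active Components and a Sharp H\"older Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal control of the stationary Maxwell system by controls that obey box constraints and Gauss's law $\nabla\cdot(\epsilon\mb u)=0$, with no control cost and under a Slater condition. We ask how many of the three components of an optimal control must be active, that is, lie at a bound. The answer depends on the curl of the adjoint state and on the regularity of the dielectric $\epsilon$. At almost every point where no component of this curl vanishes, at least one component of the control is active if $\epsilon$ is continuous, and at least two are active if $\epsilon$ is H\"older continuous with exponent $1/2$. These statements are sharp. On a set of such points of positive measure, no component need be active for a two-valued measurable dielectric, only one for a dielectric that is H\"older continuous with every exponent below $1/2$, and only two for a constant dielectric.
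\end{abstract}

\noindent\textbf{Key words.} Maxwell's system, Gauss's law, optimal control, bang-bang principle, functions of bounded variation.

\section{Introduction}

Electromagnetic fields are steered by currents, and a realistic stationary current has limited amplitude and conserves charge. Antil and Quyen \cite{AQ} imposed both restrictions in a control problem for the stationary Maxwell system: the control $\mb u$ takes values in a box and satisfies $\nabla\cdot(\epsilon\mb u)=0$. They studied model reduction for a fixed control cost $\alpha>0$. We ask what the optimal controls look like when $\alpha$ is zero or tends to zero. Are they bang-bang?

Without Gauss's law the answer is classical. Each component of the control is at a bound wherever the same component of the adjoint state $\mb F^*$ is nonzero. With Gauss's law the control cannot be varied pointwise, and the switching function becomes $\mb F^*-\nabla\phi$, with a multiplier $\phi$ that is only of bounded variation. Formally, $\partial_1\phi=F_1^*$ and $\partial_2\phi=F_2^*$ where the first two components are inactive, and cross differentiation gives $(\nabla\times\mb F^*)_3=0$ there. But the inactive set is merely measurable, and by Alberti's theorem \cite{Al} the gradient of a $C^1$ function can agree with any given field outside a set of small measure. We show that the validity of the formal conclusion depends on the regularity of the dielectric.

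For Maxwell control with Gauss's law we also refer to \cite{YZ}, and for bang-bang controls under pure box constraints to \cite{DH,Tr}. The duality between bounded solenoidal fields and potentials of bounded variation is that of continuous maximal flows \cite{St}. Our multiplier problem is a weighted crystalline version of the $p$-area problem in the Heisenberg group \cite{CHY}. For the weighted Euclidean version, Moradifam and Rowell \cite{MR} showed that the dual field is saturated almost everywhere with respect to the measure $|\nabla\phi-\mb F^*|$. This gives no information on sets where that measure vanishes, and for general potentials such sets can have positive volume \cite{Ba}. Lebesgue points of the dual field, our starting point, were used by Chambolle, Goldman and Novaga \cite{CGN} for smooth anisotropies without the term $\mb F^*$. We are not aware of an earlier bang-bang theorem for solenoidal box-constrained controls, or of a regularity threshold for one.

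Our main results are Theorems \ref{t:one}, \ref{t:two} and \ref{t:sharp}. Let $\alpha=0$, assume a Slater condition, and consider the set where all three components of $\nabla\times\mb F^*$ are nonzero. The largest number of components that are guaranteed to be active almost everywhere on this set is as follows.
\begin{center}
\begin{tabular}{lc}
class of dielectrics & active components\\ \hline
measurable & $0$\\
continuous, or $C^{0,\beta}$ with $\beta<1/2$ & $1$\\
$C^{0,1/2}$, or even constant & $2$
\end{tabular}
\end{center}
The positive results are local, so they cover piecewise regular media. They need no smoothness of the permeability, the target or the observation region. Corollaries \ref{c:alpha} and \ref{c:data} treat the limit $\alpha\to0$ and the set where the curl degenerates.

Section \ref{s:prob} states the problem, and Section \ref{s:pre} provides optimality conditions and multipliers. Continuous and H\"older continuous dielectrics are treated in Sections \ref{s:one} and \ref{s:two}. Section \ref{s:sharp} contains the counterexamples.

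\section{Problem Formulation}\label{s:prob}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain with connected boundary. The dielectric $\epsilon$ and the magnetic permeability $\sigma$ are measurable scalar functions lying between two positive constants, and $\rho\in L^2(\Omega)$ is the charge density. In \cite{AQ} the data depend on a parameter. Our results apply to each fixed parameter, so we suppress it. The electric field $\mb E=\mb E(\mb u)$ solves
\begin{equation}\label{state}
\nabla\times(\sigma^{-1}\nabla\times\mb E)=\epsilon\mb u,\quad
\nabla\cdot(\epsilon\mb E)=\rho\quad\text{in }\Omega,\qquad
\mb E\times\mb n=\mb 0\quad\text{on }\partial\Omega .
\end{equation}
With $K:=\prod_{i=1}^3[\underline u_i,\overline u_i]$, the admissible set is
\[
\Uad:=\{\mb u\in\mb L^2(\Omega)\mid \nabla\cdot(\epsilon\mb u)=0,\ \mb u\in K\text{ a.e.}\}.
\]
Throughout, we assume the \emph{Slater condition} that some $\mb u^0\in\Uad$ takes its values in a compact subset of the interior of $K$. It holds, for instance, if $\underline u_i<0<\overline u_i$ for all $i$.

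Given a measurable set $D\subset\Omega$, targets $\mb E_d\in\mb L^2(D)$ and $\mb u_d\in\mb L^2(\Omega)$, and $\alpha\ge0$, consider
\[
\min_{\mb u\in\Uad}\ \frac12\|\sqrt\epsilon\,(\mb E(\mb u)-\mb E_d)\|^2_{\mb L^2(D)}
+\frac\alpha2\|\sqrt\epsilon\,(\mb u-\mb u_d)\|^2_{\mb L^2(\Omega)}.\tag{$\mathbb P_\alpha$}
\]
We denote by $\mb u^*$ an arbitrary solution of $(\mathbb P_0)$, by $\mb E^*$ its state, and by
\[
I_i:=\{\x\in\Omega\mid \underline u_i<u_i^*(\x)<\overline u_i\},\qquad i=1,2,3,
\]
its inactive sets. The $i$th component is \emph{active} outside $I_i$.

\section{Preliminaries}\label{s:pre}

We write $\x=(\x',x_3)$, and a prime on a vector denotes its first two components. We set $Q_r:=(-r,r)^3$, $Q'_r:=(-r,r)^2$, $Q_r^+:=Q_r\cap\{x_3>0\}$ and $s^\pm:=\max(\pm s,0)$. Derivatives of $BV$ functions are understood as measures.

\subsection{Functional spaces and optimality conditions}

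The space $\mb V:=\{\mb\Phi\in\mb H_0(\mb{curl};\Omega)\mid\nabla\cdot(\epsilon\mb\Phi)=0\}$ embeds compactly in $\mb L^2(\Omega)$ \cite{We}. It contains no nonzero curl-free field because $\partial\Omega$ is connected. Hence $(\sigma^{-1}\nabla\times\cdot\,,\nabla\times\cdot)$ is coercive on $\mb V$, and \eqref{state} defines a continuous affine map from $\Uad$ to $\mb H_0(\mb{curl};\Omega)$. Since $\Uad$ is weakly compact, $(\mathbb P_\alpha)$ has a solution.

The adjoint state $\mb F^*\in\mb V$ is defined by
\[
(\sigma^{-1}\nabla\times\mb F^*,\nabla\times\mb\Phi)_{\mb L^2(\Omega)}=(\epsilon(\mb E^*-\mb E_d),\mb\Phi)_{\mb L^2(D)}\qquad\forall\,\mb\Phi\in\mb V .
\]
Taking $\mb\Phi=\mb E(\mb u)-\mb E^*$ shows that an admissible $\mb u^*$ solves the convex problem $(\mathbb P_0)$ if and only if
\begin{equation}\label{VI}
(\epsilon(\mb u-\mb u^*),\mb F^*)_{\mb L^2(\Omega)}\ge0\qquad\forall\,\mb u\in\Uad .
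\end{equation}
We put
\[
\mb j:=\epsilon\mb u^*,\qquad \mb B:=\nabla\times\mb F^* .
\]
By strict convexity, $\mb E^*|_D$ is the same for all solutions, and therefore so is $\mb B$. The $\epsilon$-weighted Helmholtz decomposition gives $q\in H_0^1(\Omega)$ with
\begin{equation}\label{strong}
\nabla\times(\sigma^{-1}\mb B)=\epsilon\big(1_D(\mb E^*-\mb E_d)-\nabla q\big).
\end{equation}
Here $q=0$ if $D=\Omega$ and $\nabla\cdot(\epsilon\mb E_d)=\rho$.

\subsection{Multipliers for Gauss's law}

Let $h_K(\bxi):=\sum_i(\overline u_i\xi_i^+-\underline u_i\xi_i^-)$ be the support function of $K$. The next lemma is a form of the standard duality, cf.\ \cite{MR,St}.

\begin{lemma}\label{l:dual}
There are $\varphi_n\in C_c^\infty(\Omega)$, converging in $L^1(\Omega)$ and a.e.\ to some $\varphi\in BV(\Omega)$, such that $\mb w_n:=\nabla\varphi_n-\mb F^*$ is bounded in $\mb L^1(\Omega)$ and
\[
0\le\gamma_n:=\epsilon h_K(\mb w_n)-\mb j\cdot\mb w_n\to0\quad\text{in }L^1(\Omega).
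\]
\end{lemma}

\begin{proof}
The functional $p(\mb v):=\inf_{\varphi\in C_c^\infty(\Omega)}\int\epsilon h_K(\mb v+\nabla\varphi)$ is sublinear on $\mb L^1(\Omega)$. It is finite because $p(\mb v)\ge\int\mb j\cdot\mb v$. By the Hahn--Banach theorem there is $\tilde{\mb j}\in\mb L^\infty(\Omega)$ with $\int\tilde{\mb j}\cdot\mb v\le p(\mb v)$ for all $\mb v$, with equality at $\mb v=-\mb F^*$. The inequality implies $\tilde{\mb j}\in\epsilon K$ a.e.\ and $\nabla\cdot\tilde{\mb j}=0$. Thus \eqref{VI} gives $p(-\mb F^*)\le-\int\mb j\cdot\mb F^*$.

For a minimizing sequence of $p(-\mb F^*)$ we have $\gamma_n\ge0$, and so $\int\gamma_n=\int\epsilon h_K(\mb w_n)+\int\mb j\cdot\mb F^*\to0$. The Slater condition gives $\epsilon h_K(\mb w_n)-\epsilon\mb u^0\cdot\mb w_n\ge c|\mb w_n|$ with $c>0$, and $\int\epsilon\mb u^0\cdot\mb w_n$ does not depend on $n$. Hence $\varphi_n$ is bounded in $W_0^{1,1}(\Omega)$, and a subsequence converges as claimed.
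\end{proof}

\subsection{Regular points}

For $a\ge0$ on $Q_r$ define the vertical maximal function
\[
\mathcal M_ra(\x'):=\sup_{0<s\le r}\frac1s\int_{-s}^sa(\x',\tau)\,d\tau .
\]
We fix Borel representatives, and call a point \emph{regular} if it has the properties in the following lemma.

\begin{lemma}\label{l:reg}
Almost every point of $\Omega$, once translated to the origin, has these properties. There are $r_0>0$, $\lambda\in\R$, $\mb F\in\mb H^1(Q_{r_0})$, $\phi_n\in H^1(Q_{r_0})$ and $\phi\in BV(Q_{r_0})$ such that $\mb w_n=\nabla\phi_n-\mb F$ and $\phi_n\to\phi$ in $L^1$ and a.e. Moreover, with
\[
\mb b:=\mb B(\mb 0),\qquad\mb F^0(\x):=\tfrac12\mb b\times\x,\qquad
a_r:=|\mb j-\mb j(\mb 0)|+r^{-1}|\mb F-\mb F^0|+r^{1/2},
\]
we have, as $r\to0$,
\begin{align}
\|\phi\|_{L^1(Q_r)}&=O(r^4),\label{R1}\\
|\partial_3\phi-\lambda\,d\x|\big(Q_r'\times(-r^2,r^2)\big)&=o(r^4),\label{R2}\\
\|a_r\|_{L^3(Q_r)}+\|\mathcal M_ra_r\|_{L^2(Q'_r)}&=o(r).\label{R3}
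\end{align}
\end{lemma}

\begin{proof}
Write $\mb F^*=\tilde{\mb F}+\nabla p$ with $p\in H^1_0(\Omega)$ and $\nabla\cdot\tilde{\mb F}=0$. Then $\tilde{\mb F}\in\mb H^1_{loc}(\Omega)$. Let $\Pi$ be the quadratic polynomial with value $(\varphi-p)(\mb 0)$ and gradient $\tilde{\mb F}(\mb 0)$ at the origin whose Hessian is the symmetric part of $\nabla\tilde{\mb F}(\mb 0)$. Put
\[
\phi_n:=\varphi_n-p-\Pi,\qquad\phi:=\varphi-p-\Pi,\qquad\mb F:=\tilde{\mb F}-\nabla\Pi .
\]
Then $\mb R:=\mb F-\mb F^0$ is the first order Taylor remainder of $\tilde{\mb F}$.

At almost every point, $BV$ functions are differentiable in the $L^1$ mean and $H^1$ functions in the $L^6$ mean \cite[\S6.1]{EG}. This gives \eqref{R1} and, at Lebesgue points of $\nabla\tilde{\mb F}$,
\[
\|\mb R\|_{L^6(Q_r)}+\|\nabla\mb R\|_{L^2(Q_r)}=o(r^{3/2}).
\]
Since $\mathcal M_r|\mb R|\le\int_{-r}^r(r^{-1}|\mb R|+2|\partial_3\mb R|)\,dx_3$, the term $r^{-1}|\mb R|$ satisfies \eqref{R3}.

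The boxes in \eqref{R2} are balls for the metric $\max(|x_1|,|x_2|,|x_3|^{1/2})$, in which Lebesgue measure is doubling. With respect to these balls, almost every point is a Lebesgue point of the density of $\partial_3(\varphi-p)$ and a point of density zero for its singular part \cite[\S3.4]{HKST}. This proves \eqref{R2}.

It remains to treat $|\mb j-\mb j(\mb 0)|$ in \eqref{R3}. The $L^3$ bound holds at Lebesgue points, as $\mb j$ is bounded. The bounded functions
\[
m_k(\x):=\sup_{0<s\le1/k}\frac1s\int_{-s}^s|\mb j(\x+\tau\mb e_3)-\mb j(\x)|\,d\tau
\]
tend to zero a.e., by differentiation on vertical lines. By Fubini's theorem, almost every point is a Lebesgue point of the restrictions of $\mb j$ and of all $m_k$ to its horizontal plane. For $r\le1/k$,
\[
\mathcal M_r|\mb j-\mb j(\mb 0)|(\x')\le m_k(\x',0)+2|\mb j(\x',0)-\mb j(\mb 0)| .
\]
Hence $\limsup_{r\to0}r^{-1}\|\mathcal M_r|\mb j-\mb j(\mb 0)|\|_{L^2(Q_r')}\le2m_k(\mb 0)$, and we let $k\to\infty$.
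\end{proof}

\section{One active component for continuous dielectrics}\label{s:one}

When all three components are inactive, a Caccioppoli inequality on cubes suffices.

\begin{theorem}\label{t:one}
Let $\mb u^*$ solve $(\mathbb P_0)$ under the assumptions of Section \ref{s:prob}, and let $\epsilon$ be continuous on an open set $O\subset\Omega$. Then $\mb B=\mb 0$ a.e.\ in $O\cap I_1\cap I_2\cap I_3$.
\end{theorem}

\begin{proof}
Let the origin be a regular point in this set. By continuity there is $\kappa>0$ such that $\epsilon h_K(\bxi)-\mb j(\mb 0)\cdot\bxi\ge\kappa|\bxi|$ near the origin. Thus $\kappa|\mb w_n|\le\gamma_n+(\mb j-\mb j(\mb 0))\cdot\mb w_n$ there.

Take $\chi\in C_c^\infty(Q_{2r};[0,1])$ with $\chi=1$ on $Q_r$ and $|\nabla\chi|\le C/r$, and let $\bar\phi$ be the mean of $\phi$ on $Q_{2r}$. Since $\mb j-\mb j(\mb 0)$ is solenoidal,
\[
\kappa\int\chi|\mb w_n|\le\int\gamma_n-\int(\mb j-\mb j(\mb 0))\cdot\big((\phi_n-\bar\phi)\nabla\chi+\chi\mb F\big).
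\]
Put $\mb w:=\nabla\phi-\mb F\,d\x$. We have $\|\mb F\|_{L^{3/2}(Q_{2r})}\le Cr^3$, and the Sobolev--Poincar\'e inequality gives $\|\phi-\bar\phi\|_{L^{3/2}(Q_{2r})}\le C(|\mb w|(Q_{2r})+r^4)$. Letting $n\to\infty$ and using \eqref{R3}, we find that $m(r):=r^{-4}|\mb w|(Q_r)$ satisfies
\[
m(r)\le o(1)\,(m(2r)+1).
\]
So $m$ is bounded near zero, and then $m(r)\to0$. As $\nabla\phi$ is curl-free,
\[
|\mb b|\int\chi=\Big|\int\nabla\chi\times\mb F^0\Big|\le\frac Cr\Big(|\mb w|(Q_{2r})+\|\mb F-\mb F^0\|_{L^1(Q_{2r})}\Big)=o(r^3).
\]
Therefore $\mb b=\mb 0$.
\end{proof}

\section{Two active components for H\"older dielectrics}\label{s:two}

We now exclude points where exactly one component is active. Until Theorem \ref{t:two} we suppose that the origin is regular and that
\begin{equation}\label{H}
\epsilon\in C^{0,1/2}(\overline{Q_{r_0}}),\qquad \mb 0\in I_1\cap I_2,\qquad u_3^*(\mb 0)=\overline u_3,\qquad b_3\ne0,
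\end{equation}
and we derive a contradiction. Constants may depend on the chosen point.

The argument of Section \ref{s:one} no longer controls the positive part of $\partial_3\phi$. We first show that, within $Q_r$, the function $\phi$ changes sign essentially in a layer of thickness $r^2$. We then rescale this layer.

Let $L:=|\overline u_3|\,[\epsilon]_{C^{0,1/2}}$ and $\langle\bxi\rangle:=|\xi_1|+|\xi_2|+\xi_3^-$. After reducing $r_0$, the formula for $h_K$ yields $\kappa>0$ such that, a.e.\ in $Q_{r_0}$,
\begin{equation}\label{coer}
\big(\mb j-(\mb j'(\mb 0),c)\big)\cdot\mb w_n\ge\kappa\langle\mb w_n\rangle-\gamma_n
\quad\text{whenever}\quad0\le\overline u_3\epsilon(\x)-c\le2L|x_3|^{1/2}.
\end{equation}

\subsection{Flatness of the multiplier}

Our first tool is a one-sided Sobolev inequality.

\begin{lemma}\label{l:sob}
Let $0\le g\in W^{1,1}(\R^2\times(0,\infty))$ vanish outside $Q_r^+$, and let $a\ge0$ on $Q_r$. Then
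\[
\int_{Q_r^+}ag\le\big(\|\mathcal M_ra\|_{L^2(Q_r')}+\|a\|_{L^3(Q_r)}\big)\int_{Q_r^+}\big(|\partial_1g|+|\partial_2g|+(\partial_3g)^+\big).
\]
\end{lemma}

\begin{proof}
Take $g$ absolutely continuous on almost every vertical line, and put $g_0(\x',s):=\inf_{0<\tau<s}g(\x',\tau)$. This function is nonincreasing in $s$, so the layer cake formula gives
\[
\int_0^rag_0\,dx_3\le\mathcal M_ra\int_0^rg\,dx_3 .
\]
By the planar Sobolev inequality, $\|\int_0^rg\,dx_3\|_{L^2}\le\|\partial_1g\|_{L^1}+\|\partial_2g\|_{L^1}$.

The remainder $g-g_0\ge0$ is bounded by each of
\[
f_1:=\int|\partial_1g|\,dx_1,\qquad f_2:=\int|\partial_2g|\,dx_2,\qquad f_3:=\int(\partial_3g)^+dx_3 .
\]
The Loomis--Whitney inequality $\int(f_1f_2f_3)^{1/2}\le\prod_i\|f_i\|_{L^1(\R^2)}^{1/2}$ gives $\|g-g_0\|_{L^{3/2}}\le\sum_i\|f_i\|_{L^1(\R^2)}$. Now apply H\"older's inequality to both parts.
\end{proof}

As in the theory of $p$-area \cite{CHY}, we add a variable $t$ and use the vector fields $\mb X:=\nabla+\mb F\,\partial_t$ and $\mb X^0:=\nabla+\mb F^0\partial_t$. They satisfy $[X_1^0,X_2^0]=b_3\partial_t$. Let
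\[
\Sigma:=\{(\x,t)\in Q^+_{r_0}\times\R\mid t>\phi(\x)\},
\]
and define $\Sigma_n$ in the same way from $\phi_n$. Then $1_{\Sigma_n}\to1_\Sigma$ a.e. Along a subsequence, the images of the measures $1_{Q_{r_0}^+}\langle\mb w_n\rangle\,d\x$ under $\x\mapsto(\x,\phi_n(\x))$ converge weakly-$*$ to a finite measure $\nu$.

For $t_0\in\R$ put $\mathcal C_r:=Q_r\times(t_0-r^2,t_0+r^2)$ and
\[
V(r):=r^{-5}|\Sigma\cap\mathcal C_r|,\qquad
N(r):=r^{-4}\nu(\mathcal C_r),\qquad
A(r):=r^{-5}\int_{\Sigma\cap\mathcal C_r}a_r .
\]
Fix $\eta\in C_c^\infty(Q_2\times(-4,4);[0,1])$ equal to one on $Q_1\times(-1,1)$. Set $\eta_r(\x,t):=\eta(\x/r,(t-t_0)/r^2)$ and $\tilde V(r):=r^{-5}\int_\Sigma\eta_r$, so that $V(r)\le\tilde V(r)\le32V(2r)$.

\begin{lemma}\label{l:three}
There are a constant $C$ and a function $\omega$ with $\omega(r)\to0$ as $r\to0$, both independent of $t_0$, such that for $r<r_0/2$
\begin{align}
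N(r)&\le CA(2r)+C\sqrt{rV(2r)},\label{ia}\\
A(r)&\le\omega(r)\,(V+N+A)(2r),\label{ib}\\
r\tilde V'(r)&\le C\,(N+A)(2r).\label{ic}
\end{align}
\end{lemma}

\begin{proof}
For $f\in C_c^\infty(Q_{r_0}\times\R)$ the chain rule gives
\begin{equation}\label{chain}
\nabla\int_{\phi_n}^\infty f\,dt=\int_{\phi_n}^\infty\mb Xf\,dt-f(\cdot,\phi_n)\,\mb w_n .
\end{equation}
Put $g_n:=\int_{\phi_n}^\infty\eta_r\,dt\ge0$, and note that $|\mb X\eta_r|\le Cr^{-1}(1+a_{2r})$.

For \eqref{ia} we compare $\mb j$ with
\[
\hat{\mb j}:=\big(\mb j'(\mb 0),\ \overline u_3\epsilon(\x',0)-Lx_3^{1/2}\big).
\]
In $Q_{2r}^+$ we have
\[
\nabla\cdot(\mb j-\hat{\mb j})=\tfrac L2x_3^{-1/2},\qquad j_3-\hat\jmath_3\le2Lx_3^{1/2},\qquad|\mb j-\hat{\mb j}|\le C\min(1,a_{2r}).
\]
Test the first relation with $g_n\min(1,x_3/s)$, use the second, and let $s\to0$. The result is
\[
\int_{Q_{2r}^+}(\mb j-\hat{\mb j})\cdot\nabla g_n\ge-\frac L2\int_{Q_{2r}^+}x_3^{-1/2}g_n .
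\]
Inserting \eqref{chain} and \eqref{coer} and letting $n\to\infty$, we obtain
\[
\kappa\int\eta_r\,d\nu\le C\int_{\Sigma\cap\mathcal C_{2r}}\big(r^{-1}a_{2r}+x_3^{-1/2}\big).
\]
Splitting at $x_3=rV(2r)$ bounds the integral of $x_3^{-1/2}$ by $Cr^4\sqrt{rV(2r)}$. This proves \eqref{ia}.

For \eqref{ib}, formula \eqref{chain} shows that
\[
|\partial_1g_n|+|\partial_2g_n|+(\partial_3g_n)^+\le3\int_{\phi_n}^\infty|\mb X\eta_r|\,dt+\eta_r(\cdot,\phi_n)\langle\mb w_n\rangle .
\]
Apply Lemma \ref{l:sob} on $Q_{2r}$ to $g_n$ and $a_{2r}$, and let $n\to\infty$. Then \eqref{ib} follows from \eqref{R3} and $a_r\le2a_{2r}$.

For \eqref{ic} put $f:=2(t-t_0)\eta_r$ and
\[
\mb Z:=\x\,\eta_r+b_3^{-1}(X_2^0f,\,-X_1^0f,\,0).
\]
Since $\x\cdot\mb F^0=0$, the commutator relation gives $\mb X^0\cdot\mb Z=\nabla\cdot(\x\eta_r)+\partial_tf$. Differentiating $\tilde V$ therefore yields
\[
r\tilde V'(r)=-r^{-5}\int_\Sigma\mb X^0\cdot\mb Z .
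\]
The component $Z_3$ vanishes for $x_3=0$ and is nonnegative for $x_3>0$. By \eqref{chain} and the divergence theorem,
\[
-\int_{\Sigma_n}\mb X\cdot\mb Z=-\int_{Q_{2r}^+}\mb Z(\cdot,\phi_n)\cdot\mb w_n\le\int_{Q_{2r}^+}|\mb Z(\cdot,\phi_n)|\,\langle\mb w_n\rangle .
\]
Finally, $|\mb Z|\le Cr$ and $|(\mb X-\mb X^0)\cdot\mb Z|\le|\mb F-\mb F^0||\partial_t\mb Z|\le Ca_{2r}$. Letting $n\to\infty$ gives \eqref{ic}.
\end{proof}

\begin{lemma}\label{l:flat}
The sets $U_s:=\{\x\in Q_s\mid\min(|x_3|,\ \sgn(x_3)\phi(\x))<s^2/4\}$ satisfy
\[
|U_s|=O(s^4)\qquad\text{and}\qquad\int_{U_s}a_s=o(s^4)\qquad\text{as }s\to0 .
\]
\end{lemma}

\begin{proof}
Let $t_0<0$, $P:=N+A$ and $W(r):=\int_0^rP(s)\,ds/s$. If $r^2<|t_0|/2$, then $\phi<t_0/2$ on $\Sigma\cap\mathcal C_r$, so \eqref{R1} gives $V(r)\le Cr/|t_0|$. H\"older's inequality and \eqref{R3} give $A\le CV^{2/3}$. Together with \eqref{ia}, this shows that, as $r\to0$,
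\begin{equation}\label{apriori}
\tilde V(r)\to0,\qquad W(r)\le C(t_0)\,r^{2/3}.
\end{equation}

All remaining constants are independent of $t_0<0$. We have $P(r)\le CP(s)$ for $r\le s\le2r$. This and integration of \eqref{ic} give $(V+P)(r)\le CW(2r)$. By \eqref{ia} and \eqref{ib},
\[
P(r)\le C\omega(2r)W(8r)+C\sqrt{rW(8r)} .
\]
Thus for each $\delta>0$ we have $P(r)\le\delta W(8r)+C_\delta r$ for all small $r$. Choose $\delta$ with $\delta\ln8=15/256$, take $s_0$ small, and put $s_k:=8^{-k}s_0$ and $W_k:=W(s_k)$. Integration over $(s_{k+1},s_k)$ gives
\[
W_k-W_{k+1}\le\tfrac{15}{256}W_{k-1}+Cs_k,\qquad k\ge1 .
\]
For $\Delta_k:=W_k-\frac1{16}W_{k-1}$ this reads $\frac{15}{16}\Delta_k\le\Delta_{k+1}+Cs_k$. By \eqref{apriori}, $(16/15)^mW_{k+m}\to0$ as $m\to\infty$. Iterating, we get $\Delta_k\le Cs_k$, that is,
\[
W_k/s_k\le\tfrac12W_{k-1}/s_{k-1}+C .
\]
Since $\nu$ is finite, $W_0-W_1\le C$. Together with $W_1\le W_0/16+C$, this bounds $W_0$. Hence $W(r)\le Cr$, and with \eqref{ib} we conclude that
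\[
V(r)\le Cr,\qquad A(r)=o(r),\qquad\text{uniformly in }t_0<0 .
\]

Now take $t_0=-s^2/2$. If $\x\in Q_s^+$ and $\phi(\x)<s^2/4$, then $\{\x\}\times(s^2/4,s^2/2)\subset\Sigma\cap\mathcal C_s$. This part of $U_s$ thus has measure at most $4s^3V(s)$, and the integral of $a_s$ over it is at most $4s^3A(s)$.

For the part where $x_3<0$ and $-\phi<s^2/4$, replace $\phi_n(\x)$ by $-\phi_n(-\x)$ and evaluate $\epsilon,\mb j,\mb F,\mb w_n$ at $-\x$. This preserves every property used, with $-\mb b$ in place of $\mb b$. Finally, the slab $|x_3|<s^2/4$ has measure $2s^4$, and the integral of $a_s$ over it is at most $s^2\int_{Q'_s}\mathcal M_sa_s=o(s^4)$.
\end{proof}

\subsection{Rescaling of the layer}

Substitute $\x=(r\y',r^2y_3)$, so that $d\x=r^4d\y$. Regard
\[
\phi_n^r:=r^{-2}\phi_n,\quad\phi^r:=r^{-2}\phi,\quad\mb F^r:=(r^{-1}\mb F',F_3),\quad\mb w_n^r:=(r^{-1}\mb w_n',w_{n,3})
\]
as functions of $\y$. Then $\mb w_n^r=\nabla_\y\phi_n^r-\mb F^r$. Put $\psi^r(\y'):=\int_0^1\phi^r\,dy_3$. By \eqref{R2} and integration along vertical lines, as $r\to0$,
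\begin{equation}\label{blow}
|\partial_3\phi^r-\lambda\,d\y|\to0\ \text{ on bounded sets},\qquad
\phi^r-\lambda y_3-\psi^r\to0\ \text{ in }L^1_{loc}(\R^3).
\end{equation}

\begin{lemma}\label{l:psi}
We have $\lambda>0$, and there is $C_0$ such that
\[
\limsup_{r\to0}\int_{Q_2'}\min(|\psi^r|,T)\,d\y'\le C_0\qquad\text{for every }T>0 .
\]
\end{lemma}

\begin{proof}
Let $Y_r$ be the set of $\y\in Q_2'\times(-T,T)$ with $\lambda|y_3|+\sgn(y_3)\psi^r\le0$. A point of $Y_r$ at which $|\phi^r-\lambda y_3-\psi^r|<1$ corresponds to a point of $U_{2r}$. By \eqref{blow} and Lemma \ref{l:flat}, $\limsup_{r\to0}|Y_r|\le C$ with $C$ independent of $T$. If $\lambda\le0$, then $|Y_r|\ge16T$, which is impossible for large $T$. So $\lambda>0$, and $|Y_r|=\int_{Q_2'}\min(|\psi^r|/\lambda,T)$.
\end{proof}

Fix $\vartheta\in C_c^\infty((-2,2);[0,1])$ equal to one on $[-1,1]$. For $M\ge1$ define
\begin{gather*}
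S(t):=\int_0^t\vartheta(\tau/M)\,d\tau,\qquad\chi(\y):=\vartheta(y_1)\vartheta(y_2)\vartheta(ry_3),\\
\mathcal I(M,r):=\limsup_{n\to\infty}\int\chi\,S'(\phi_n^r)\,|(\mb w_n^r)'|\,d\y .
\end{gather*}
The next two lemmas give incompatible bounds for this quantity.

\begin{lemma}\label{l:up}
There is $C$ independent of $M$ with $\limsup_{r\to0}\mathcal I(M,r)\le CM^{1/2}$.
\end{lemma}

\begin{proof}
Fix $T\ge2M/\lambda$ and let $r<1/T$ be small. Put
\begin{align*}
\mb z&:=\big(\mb j'-\mb j'(\mb 0),\ r^{-1}(j_3-\overline u_3\epsilon(\x',0))\big),\\
e&:=r^{-1}\overline u_3\big(\epsilon(\x)-\epsilon(\x',0)\big),\\
\hat e&:=\vartheta(y_3/T)\,e-\big(1-\vartheta(y_3/T)\big)L|y_3|^{1/2}.
\end{align*}
Then $\nabla_\y\cdot\mb z=0$, $z_3\le e$, and $-L|y_3|^{1/2}\le\hat e\le e\le L|y_3|^{1/2}$. With $\hat{\mb z}:=\mb z-\hat e\,\mb e_3$, inequality \eqref{coer} for $c=\overline u_3\epsilon(\x',0)+r\hat e$ gives
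\[
\hat{\mb z}\cdot\mb w_n^r\ge\kappa|(\mb w_n^r)'|-\gamma_n/r .
\]
Let $g_n:=S(\phi_n^r)-S(\lambda y_3)$ and $g:=S(\phi^r)-S(\lambda y_3)$. Where $S'(\lambda y_3)\ne0$ we have $\hat e=e$, and hence $\hat z_3\le0$. Therefore
\[
\hat{\mb z}\cdot\nabla g_n\ge S'(\phi_n^r)\,\hat{\mb z}\cdot(\mb w_n^r+\mb F^r).
\]
Insert this into $\int\mb z\cdot\nabla(\chi g_n)=0$. Since $\chi\hat e$ is continuous and $\partial_3g_n\to\partial_3g$ weakly-$*$ as measures,
\begin{equation}\label{key}
\kappa\,\mathcal I(M,r)\le\int\big(|g|\,|\mb z\cdot\nabla\chi|+\chi S'(\phi^r)|\hat{\mb z}\cdot\mb F^r|\big)\,d\y+\Big|\int\chi\hat e\,d(\partial_3g)\Big| .
\end{equation}

Let $s:=(8M\max(1,1/\lambda))^{1/2}r$, and let $C_M$ denote constants that may depend on $M$ but not on $T$ or $r$. On the support of $\chi$, both $g$ and $S'(\phi^r)$ vanish unless $\x\in U_s$. There we also have
\[
|\mb z'|+r|z_3|+r|\hat e|\le C\min(1,a_s),\qquad r^{-1}|\mb F|\le C_M(1+a_s).
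\]
So the first integrand in \eqref{key} is at most $C_Ma_s1_{U_s}$, and its integral tends to zero by Lemma \ref{l:flat}. The same lemma gives $\int_{\operatorname{supp}\chi}|g|\,d\y\le C_M$.

We split the last term of \eqref{key} according to the two parts of $\hat e$. For the second part,
\[
\big|\partial_3\big[\chi\,(1-\vartheta(y_3/T))\,|y_3|^{1/2}\big]\big|\le CT^{-1/2},
\]
so integration by parts bounds its contribution by $C_MT^{-1/2}$.

The first part is supported in the fixed box $Q_2'\times(-2T,2T)$ and bounded by $L|y_3|^{1/2}$. Since $0\le S'\le1$, mollification of $\phi^r$ shows that
\[
|\partial_3S(\phi^r)-\lambda S'(\phi^r)\,d\y|\le|\partial_3\phi^r-\lambda\,d\y| .
\]
By \eqref{blow} and the Lipschitz continuity of $S'$, the first part contributes at most $o(1)+L\lambda\int_{Q_2'}\Phi(\psi^r)\,d\y'$, where
\[
\Phi(p):=\int_{-2T}^{2T}|y_3|^{1/2}\,|S'(\lambda y_3+p)-S'(\lambda y_3)|\,dy_3 .
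\]
The difference in this integral is at most $C\min(1,|p|/M)$. It is supported in a set of length at most $8M/\lambda$, on which $|y_3|\le(2M+|p|)/\lambda$. Thus $\Phi(p)\le CM^{1/2}|p|$, and trivially $\Phi(p)\le CT^{3/2}$. Lemma \ref{l:psi} now yields
\[
\kappa\limsup_{r\to0}\mathcal I(M,r)\le CM^{1/2}+C_MT^{-1/2}.
\]
The left side does not depend on $T$, and we let $T\to\infty$.
\end{proof}

\begin{lemma}\label{l:low}
There is $c>0$ with $\liminf_{r\to0}\mathcal I(M,r)\ge cM$ for all large $M$.
\end{lemma}

\begin{proof}
Put $\mb a:=\frac{b_3}2(-y_2,y_1)$, $\bxi:=\nabla_{\y'}\phi_n^r-\mb a$ and $f:=\vartheta(2y_1)\vartheta(2y_2)\vartheta(2\phi_n^r/M)$. On almost every horizontal plane, integration by parts gives
\[
b_3\int f\,d\y'=\int(\xi_2\,\partial_1f-\xi_1\,\partial_2f)\,d\y' .
\]
When we insert $\nabla_{\y'}\phi_n^r=\bxi+\mb a$ in the derivatives of $f$, the terms quadratic in $\bxi$ cancel. Consequently
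\[
|b_3|\int f\,d\y'\le C\int_{Q_1'\cap\{|\phi_n^r|<M\}}|\bxi|\,d\y' .
\]
Integrate over $|y_3|<M/(8\lambda)$. For small $r$ we have $\chi S'(\phi_n^r)=1$ on the domain of the right side. The difference $\bxi-(\mb w_n^r)'=(\mb F^r)'-\mb a$ does not depend on $n$, and it tends to zero in $L^1_{loc}$ by the maximal function bound in \eqref{R3}. Hence
\[
\Big|\Big\{\y\in Q'_{1/2}\times\big(-\tfrac M{8\lambda},\tfrac M{8\lambda}\big)\ \Big|\ |\phi^r|<\tfrac M2\Big\}\Big|\le C\,\mathcal I(M,r)+o(1).
\]
If $M\ge32C_0$ and $r$ is small, Lemma \ref{l:psi} shows that $|\psi^r|\le M/8$ on at least half of $Q'_{1/2}$. By \eqref{blow}, the left side is then at least $M/(8\lambda)-o(1)$.
\end{proof}

\subsection{The bang-bang principle}

The main result follows by comparing the two bounds.

\begin{theorem}\label{t:two}
Let $\mb u^*$ solve $(\mathbb P_0)$ under the assumptions of Section \ref{s:prob}, and let $\epsilon\in C^{0,1/2}_{loc}(O)$ for an open set $O\subset\Omega$. Whenever $\{i,k,l\}=\{1,2,3\}$,
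\[
B_l=0\quad\text{a.e.\ in }O\cap I_i\cap I_k .
\]
In particular, at least two components of $\mb u^*$ are active a.e.\ in $O\cap\{B_1B_2B_3\ne0\}$.
\end{theorem}

\begin{proof}
Permuting the coordinates, we may take $l=3$. On $I_3$ the claim follows from Theorem \ref{t:one}. Lemmas \ref{l:up} and \ref{l:low} contradict each other for large $M$, so no regular point satisfies \eqref{H}. This settles the set $\{u_3^*=\overline u_3\}$. Optimality entered only through \eqref{VI}, which is invariant under $(\mb u^*,\mb F^*,K)\mapsto(-\mb u^*,-\mb F^*,-K)$. This settles the set $\{u_3^*=\underline u_3\}$.
\end{proof}

The theorem describes the regularized problem of \cite{AQ} in the limit of small control cost.

\begin{corollary}\label{c:alpha}
In the setting of Theorem \ref{t:two}, let $K_1$ be the union of the twelve edges of $K$, and let $(\mb u_m)\subset\Uad$ be a minimizing sequence for $(\mathbb P_0)$. For example, $\mb u_m$ may solve $(\mathbb P_{\alpha_m})$ with $\alpha_m\to0$. Then
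\[
\dist(\mb u_m,K_1)\to0\quad\text{in }L^2(O\cap\{B_1B_2B_3\neq0\}).
\]
\end{corollary}

\begin{proof}
Every subsequence has a further subsequence converging weakly to a solution $\mb u^*$, and $\mb B$ does not depend on that solution. On $\{u_i^*=\overline u_i\}$ the bounded nonnegative functions $\overline u_i-u_{m,i}$ tend to zero weakly, hence in $L^1$ and in $L^2$. The same holds at the lower bounds. Now apply Theorem \ref{t:two}.
\end{proof}

For regular media, the adjoint equation explains what happens where $\mb B$ degenerates.

\begin{corollary}\label{c:data}
Let $\mb u^*$ solve $(\mathbb P_0)$ under the assumptions of Section \ref{s:prob}, let $O\subset\Omega$ be open, and let $\{i,k,l\}=\{1,2,3\}$.

(i) Suppose that $D=\Omega$ and $\nabla\cdot(\epsilon\mb E_d)=\rho$, and that $\epsilon$ is continuous and $\sigma$ locally Lipschitz in $O$. Then a.e.\ in $O$, either $\mb E^*=\mb E_d$ or $\mb u^*\in\partial K$.

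(ii) Suppose that $O\subset D$, that $\epsilon$ and $\sigma$ are constant in $O$, and that $\mb E_d\in\mb H(\mb{curl};O)$. Then $(\nabla\times\mb E^*)_l=(\nabla\times\mb E_d)_l$ a.e.\ in $O\cap I_i\cap I_k$.

(iii) Suppose that $O$ is connected and disjoint from $D$, and that $\epsilon$ and $\sigma$ are constant in $O$. Then either $B_l\equiv0$ in $O$ or $|O\cap I_i\cap I_k|=0$.
\end{corollary}

\begin{proof}
Recall that the gradient of a Sobolev function vanishes a.e.\ on its zero set. In (i), equation \eqref{strong} and $\nabla\cdot\mb B=0$ give $\sigma^{-1}\mb B\in\mb H^1_{loc}(O)$. As $q=0$, we get $\mb E^*=\mb E_d$ a.e.\ in $O\cap\{\mb B=\mb 0\}$, and Theorem \ref{t:one} applies. In (ii), we have $-\Delta\mb B=\epsilon\sigma\nabla\times(\mb E^*-\mb E_d)$. Thus $\mb B\in\mb H^2_{loc}(O)$, and $\Delta B_l=0$ a.e.\ in $O\cap\{B_l=0\}$. In (iii), $B_l$ is harmonic and hence analytic. In both cases the claim follows from Theorem \ref{t:two}.
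\end{proof}

\section{Sharpness of the results}\label{s:sharp}

In this section $\Omega=D=Q_2$, $K=[-1,1]^3$, $\sigma=1$ and $\rho=0$. We begin with a way to certify that a given control is optimal.

\begin{lemma}\label{l:real}
Let $\mb u\in\Uad$, $\mb G\in\mb C^\infty(\overline\Omega)$, $\phi\in C^1(\overline\Omega)$ and $\mb w:=\mb G+\nabla\phi$. Suppose for each $i$ that $w_i\ge0$ and that $u_i=1$ a.e.\ on $\{w_i>0\}$. Unless $\phi=0$, suppose also that $u_i=1$ a.e.\ on $\{|x_i|>1\}$. Then there is $\mb E_d\in\mb L^2(\Omega)$ with $\nabla\cdot(\epsilon\mb E_d)=0$ for which $\mb u$ is the unique solution of $(\mathbb P_0)$, and $\mb B=-\nabla\times\mb G$ in $Q_1$.
\end{lemma}

\begin{proof}
Let $\zeta(\x):=\prod_i\zeta_0(x_i)$, where $0\le\zeta_0\in C_c^\infty(-2,2)$ equals one on $[-3/2,3/2]$. Choose $\tilde G_i\in C_c^\infty(\Omega\cap\{|x_i|>1\})$ with $\tilde G_i\ge|\phi\,\partial_i\zeta|$, taking $\tilde G_i=0$ if $\phi=0$. Put $\hat{\mb G}:=\zeta\mb G+\tilde{\mb G}$. The field
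\[
\hat{\mb w}:=\hat{\mb G}+\nabla(\zeta\phi)=\zeta\mb w+\tilde{\mb G}+\phi\nabla\zeta
\]
has nonnegative components, and $u_i=1$ a.e.\ on $\{\hat w_i>0\}$.

Define $\mb E_d:=\mb E(\mb u)+\epsilon^{-1}\nabla\times\nabla\times\hat{\mb G}$. The adjoint state of $\mb u$ is $\mb F^*=-\hat{\mb G}+\nabla p$ for some $p\in H_0^1(\Omega)$. For every $\mb v\in\Uad$,
\[
(\epsilon(\mb v-\mb u),\mb F^*)_{\mb L^2(\Omega)}=\int\epsilon(\mb u-\mb v)\cdot\hat{\mb w}=\sum_i\int\epsilon(1-v_i)\hat w_i\ge0 .
\]
So \eqref{VI} holds. Since $D=\Omega$, the optimal state is unique, and it determines the control.
\end{proof}

Fix $0<c<1/20$, and for $k\ge1$ put
\begin{gather*}
r_k:=c\,4^{-k},\qquad\theta_k:=c\,k^{-2},\qquad\delta_k:=k^44^{-k},\\
\Gamma_k:=\{\xi\in\R\mid\dist(\xi,r_k\Z)\le\theta_kr_k\}.
\end{gather*}
The next lemma is an explicit construction in the spirit of \cite{Al,Ba}. It has in addition a sign condition and allows tilted exceptional sets.

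\begin{lemma}\label{l:lusin}
Let $|v_k|\le1+1/\delta_k$. There is $\phi\in C^1(\overline\Omega)$ such that $w_1:=\partial_1\phi+x_2+4$ and $w_2:=\partial_2\phi$ are nonnegative, and $w_i(\x)>0$ only if $x_i+v_kx_3\in\Gamma_k$ for some $k$. If all $v_k$ vanish, $\phi$ does not depend on $x_3$.
\end{lemma}

\begin{proof}
Let $\tau_k$ be a continuous $r_k$-periodic function with mean one, supported in $\Gamma_k$, with $0\le\tau_k\le1/\theta_k$. Put $\xi_k:=x_1+v_kx_3$ for odd $k$ and $\xi_k:=x_2+v_kx_3$ for even $k$. Define
\[
f_0:=x_2+4,\qquad f_k:=2r_k+(-1)^{k-1}\int_0^{\xi_k}(\tau_k-1),\qquad\phi:=\sum_{k\ge0}(-1)^kf_kf_{k+1}.
\]
For $k\ge1$ we have $r_k\le f_k\le3r_k$, and hence $c_k:=f_{k-1}-f_{k+1}>0$. The $k$th term of the series has $C^1$ norm $O(k^{-2})$. So $\phi\in C^1(\overline\Omega)$, and
\[
\nabla\phi=f_1\mb e_2+\sum_{k\ge1}c_k\,(\tau_k(\xi_k)-1)\,\nabla\xi_k .
\]
By telescoping, $\sum_{k\text{ odd}}c_k=f_0$ and $\sum_{k\text{ even}}c_k=f_1$. Therefore $w_1=\sum_{k\text{ odd}}c_k\tau_k(\xi_k)$ and $w_2=\sum_{k\text{ even}}c_k\tau_k(\xi_k)$.
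\end{proof}

We also need a stream function whose flow is saturated on all the tilted strips.

\begin{lemma}\label{l:stream}
Let $v_k:=1/\delta_k-1$. There is a Lipschitz function $\psi(x,z)$ on $\R^2$ such that, with $m:=\partial_x\psi+\partial_z\psi$:

(i) $\partial_x\psi\in C^{0,\beta}$ for every $\beta<1/2$, $m\ge0$, and $\partial_x\psi\ge\max(1,m)$;

(ii) $m=0$ a.e.\ on $\{|x|>1\}$ and on each set $\{x+v_kz\in\Gamma_k\}$;

(iii) $m\ge1$ on $(-1,1)^2$ outside a set of area at most $100c$.
\end{lemma}

\begin{proof}
We use the coordinates $(y,z)$ with $y=x-z$. In them, $\partial_x\psi$ becomes $\partial_y\psi$ and $m$ becomes $\partial_z\psi$. Put $\ell_k:=\delta_kr_k$ and $d_k:=\theta_k\ell_k=c^2k^216^{-k}$, so that $d_{k+1}\le d_k/4$. The condition $x+v_kz\in\Gamma_k$ reads $\dist(z+\delta_ky,\ell_k\Z)\le d_k$.

Let $q_k$ vanish within distance $2d_k$ of $\ell_k\Z$, equal $(1-5\theta_k)^{-1}$ beyond distance $3d_k$, and be affine in between. It has mean one, and $p_k(s):=\int_0^s(q_k-1)$ satisfies $|p_k|\le3d_k$. Let $Z$ be smooth with $0\le Z'\le1$, with $Z'=0$ outside $(-1+c,1-c)$, and with $Z'=1$ on $[-1+2c,1-2c]$. For fixed $n$ define
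\[
z_n:=z,\qquad z_{k-1}:=z_k+p_k(z_k+\delta_ky)\quad(k=n,\dots,1),\qquad\psi_n:=Z(y+z_0).
\]
Summing the displacements gives
\begin{equation}\label{shift}
|z_k-z|\le d_k\quad(1\le k\le n),\qquad|z_0-z|\le4d_1\le c .
\end{equation}
With $\pi_0:=Z'(y+z_0)$ and $\pi_k:=q_k(z_k+\delta_ky)$, the chain rule gives
\begin{equation}\label{deriv}
\partial_z\psi_n=\pi_0\pi_1\cdots\pi_n,\qquad
\partial_y\psi_n=\pi_0+\sum_{k=1}^n\delta_k\,\pi_0\cdots\pi_{k-1}(\pi_k-1).
\end{equation}

Every product of distinct $\pi_k$ is at most $\prod_k(1-5\theta_k)^{-1}<\infty$, and $\sum_k\delta_k<\infty$. By \eqref{deriv} and the analogous formulas for $z_k$, the functions $\psi_n$ and $z_k$ are Lipschitz uniformly in $k$ and $n$. Hence $\pi_k$ has Lipschitz constant at most $C/d_k$ for $k\ge1$. The $k$th summand in \eqref{deriv} is thus bounded by $C\delta_k$ and has Lipschitz constant at most $C\delta_k/d_k$. Its $C^{0,\beta}$ norm is at most
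\[
C\delta_kd_k^{-\beta}\le Ck^4\,4^{-k(1-2\beta)},
\]
which is summable for $\beta<1/2$. A subsequence of $\psi_n$ therefore converges locally uniformly, with gradients converging weakly-$*$, to a Lipschitz function $\psi$. It satisfies $m\ge0$ and $\partial_y\psi\in C^{0,\beta}$ for all $\beta<1/2$. Adding a large multiple of $y$ leaves $m$ unchanged and gives (i).

By \eqref{shift}, $\pi_0=0$ on $\{|x|>1\}$, and $\pi_k=0$ on $\{x+v_kz\in\Gamma_k\}$ whenever $n\ge k$. This proves (ii). Likewise $\partial_z\psi_n\ge1$ wherever $|x|\le1-3c$ and $\dist(x+v_kz,r_k\Z)\ge4\theta_kr_k$ for all $k$. For each $z$, these conditions exclude a subset of $(-1,1)$ of length at most $6c+24\sum_k\theta_k\le50c$. This proves (iii).
\end{proof}

The three examples can now be assembled.

\begin{theorem}\label{t:sharp}
Let $\Omega=D=Q_2$, $K=[-1,1]^3$, $\sigma=1$, $\rho=0$ and $\delta>0$. In each case below there is a target $\mb E_d\in\mb L^2(\Omega)$, with $\nabla\cdot(\epsilon\mb E_d)=0$, for which $(\mathbb P_0)$ has a unique solution with the stated properties.

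(i) For some measurable $\epsilon:\Omega\to\{1,2\}$, we have $\mb B=(1,1,1)$ in $Q_1$ and $|Q_1\setminus(I_1\cap I_2\cap I_3)|<\delta$.

(ii) For some $\epsilon\ge1$ that belongs to $C^{0,\beta}(\overline\Omega)$ for every $\beta<1/2$, we have $\mb B=(1,1,1)$ in $Q_1$ and $|Q_1\setminus(I_1\cap I_2)|<\delta$.

(iii) For $\epsilon=1$ and any prescribed solenoidal $\mb B^0\in\mb C^\infty(\overline\Omega)$, we have $\mb B=\mb B^0$ in $Q_1$ and $I_3=\Omega$.
\end{theorem}

\begin{proof}
(i) Let $\phi_0(x_1,x_2)$ be the function of Lemma \ref{l:lusin} with all $v_k=0$. Put
\[
\phi:=\phi_0(x_1,x_2)+\phi_0(x_2,x_3)+\phi_0(x_3,x_1),\qquad\mb G:=(x_2+4,\ x_3+4,\ x_1+4).
\]
Then $-\nabla\times\mb G=(1,1,1)$. Each component $w_i$ of $\mb G+\nabla\phi$ is nonnegative and vanishes unless $x_i\in\bigcup_k\Gamma_k$. Let $Y:=(-1,1)\setminus\bigcup_k\Gamma_k$. Set $\epsilon:=2$ on $Y^3$ and $\epsilon:=1$ elsewhere, and $\mb u:=\epsilon^{-1}(1,1,1)$. Lemma \ref{l:real} applies, all components are inactive on $Y^3$, and $|Q_1\setminus Y^3|\to0$ as $c\to0$.

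(ii) Take $v_k$, $\psi$ and $m$ from Lemma \ref{l:stream}. For $i=1,2$ let $\psi^{(i)}$, $\epsilon_i$ and $m_i$ denote $\psi$, $\partial_x\psi$ and $m$ evaluated at $(x_i,x_3)$. Define
\[
\epsilon:=\epsilon_1\epsilon_2,\qquad\mb u:=\Big(1-\frac{m_1}{\epsilon_1},\ 1-\frac{m_2}{\epsilon_2},\ 1\Big)\in[0,1]^3 .
\]
The dielectric has the stated regularity. The field $\epsilon\mb u=\nabla\psi^{(1)}\times\nabla\psi^{(2)}$ is solenoidal, so $\mb u\in\Uad$.

Take $\phi$ from Lemma \ref{l:lusin} with the same $v_k$. Put $\mb G:=(x_2+4,\ 0,\ \Lambda+x_1-x_2)$, with $\Lambda$ so large that $G_3+\partial_3\phi\ge0$. Again $-\nabla\times\mb G=(1,1,1)$. By Lemma \ref{l:stream}(ii), the hypotheses of Lemma \ref{l:real} hold. By Lemma \ref{l:stream}(iii), $|Q_1\setminus(I_1\cap I_2)|\le400c$, and we choose $c$ small.

(iii) Put $G_3:=0$ and
\[
G_1:=\Lambda-\int_0^{x_3}B_2^0(\x',s)\,ds,\qquad
G_2:=\Lambda+\int_0^{x_3}B_1^0(\x',s)\,ds-\int_0^{x_1}B_3^0(s,x_2,0)\,ds,
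\]
with $\Lambda$ so large that $G_1,G_2\ge0$. Then $-\nabla\times\mb G=\mb B^0$, and Lemma \ref{l:real} applies with $\phi=0$ and $\mb u=(1,1,0)$.
\end{proof}

\end{document}
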